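\documentclass[a4paper,10pt]{amsart}
\usepackage{lmodern,amssymb,amsthm,mathtools,enumitem}
\setitemize{nolistsep}
\setenumerate{nolistsep}
\allowdisplaybreaks

\newtheorem{fact}{Fact}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinfty}{\mathcal{K}_{\infty}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Tr}{\mathcal{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\title[Stabilization by switching may require non-computable signals]{Input-to-state stabilization by switching\\ may require non-computable signals}
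\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This article asks whether a discrete-time switched system that is input-to-state stable (ISS) under some time-dependent switching signal is also ISS under a periodic one, or at least under one that an algorithm can generate. In general it is not. We construct two continuous piecewise affine subsystems on $\R^{10}$, with rational coefficients and a scalar input, that are ISS under a Sturmian signal but under no computable signal. In this class the existence of a stabilizing signal is $\Sigma^1_1$-complete. Both results also hold for semialgebraic subsystems with an additive input in every coordinate. We then give positive results for strongly connected switching digraphs. Periodic signals suffice for continuous piecewise affine subsystems with an additive input in every coordinate, for generic linear subsystems perturbed by bounded continuous piecewise affine terms, and for asymptotically homogeneous subsystems with an additive input in every coordinate whenever a linear gain is achievable. For computable subsystems, computable signals suffice whenever computable bounds on the overshoot and the gain are achievable.
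\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
A \emph{switched system} is a finite family of subsystems together with a \emph{switching signal} that tells which of them acts at each time \cite{Liberzon}. We consider discrete-time subsystems with exogenous inputs, and signals that depend on time alone. The design problem is to find an admissible signal under which the switched system is input-to-state stable (ISS), although the subsystems need not be.

Kundu and Chatterjee \cite{KC} view a signal as an infinite walk on the digraph of admissible switches. An algorithm has to return a finite object, so they look for a closed walk and repeat it. They prove ISS when the closed walk has negative total weight, the weights being supplied by Lyapunov-like functions. This method and its relatives \cite{KBC,K18} give sufficient conditions. They leave open what is lost in the very first step: \emph{if some signal makes the system ISS, does a periodic one? If not, is there at least one that an algorithm can generate?}

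For linear subsystems the answer is yes, since a long initial segment of a stabilizing signal is a contraction and can be repeated \cite{SunGe}. Bacciotti and Mazzi \cite{BM10,BM11} study time-dependent and eventually periodic rules for nonlinear vector fields without inputs; their rules may depend on the initial state. It is also known that periodic signals can fail to reveal the \emph{least} stable behaviour of a linear system \cite{BouschMairesse,Morris}, which is a different question. On the side of computation, stabilizability of switched linear systems is undecidable \cite{TB}, and so are several stability properties of piecewise affine, saturated and switched systems \cite{BBKPT,BBKT,SLL}. These theorems rule out one algorithm for all instances. They do not rule out that every stabilizable instance has a finitely described solution, and in the linear case it does.

We answer both questions. Our contributions are the following:
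\begin{itemize}[label=$\circ$,leftmargin=*]
\item There are two rational piecewise affine subsystems on $\R^{10}$ with a scalar input that are ISS under some signal, uniformly in the initial time, but under no computable signal. Neither randomization nor an oracle for the halting problem helps. Existence of a stabilizing signal in this class is $\Sigma^1_1$-complete, and so lies outside the arithmetical hierarchy. The same holds for semialgebraic subsystems with an additive input in every coordinate (Theorem \ref{t:main}).
\item These facts follow from a realization theorem. Every effectively given list of requirements of the form ``words of this kind occur with bounded gaps'' describes exactly the stabilizing signals of some system in each of the two classes (Theorem \ref{t:real}).
\item On a strongly connected digraph, periodic signals lose nothing for three classes of nonlinear systems. One consists of the piecewise affine systems with an additive input in every coordinate; another, of the linear systems that are controllable along walks, perturbed by bounded piecewise affine terms (Theorem \ref{t:periodic}). For computable subsystems on such a digraph, a computable stabilizing signal exists if some signal achieves computable bounds on overshoot and gain (Theorem \ref{t:comp}).
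\end{itemize}

Several of our tools are borrowed. The simulation of stack machines by piecewise affine maps comes from \cite{Moore,KCG,SiegSon}. That recurrence requirements lead to $\Sigma^1_1$-completeness is a theme of Harel \cite{Harel}, and our coding of trees is an effective form of Hurewicz's theorem on compact sets of rationals \cite[\S27]{Kechris}. As in \cite{BBKPT,BBKT}, the main difficulty is that stability concerns all states, including those that encode no computation. Here it also concerns all bounded inputs. We deal with both by letting a saturated planar oscillator restart the machine, in such a way that a faulty start can only add damping.

The problem is set up in \S\ref{s:prob}, and the results are stated and discussed in \S\ref{s:res}. A planar example is worked out in \S\ref{s:numex}. We conclude in \S\ref{s:concl}, and give all proofs in \S\ref{s:proofs}.

{\bf Notation}: $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. The Euclidean norm is $\norm{\cdot}$, and $\norm{v}_\infty=\sup_t\norm{v(t)}$. For $r\in\R$ and $\kappa\geq0$ we write $r_+=\max\{r,0\}$, $\clip(r)=\min\{r_+,1\}$, $\sat_\kappa(r)=\max\{-\kappa,\min\{r,\kappa\}\}$ and $\sat=\sat_1$. These functions act on vectors coordinatewise.

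\section{Problem Statement}
\label{s:prob}
\subsection{The switched system}
Let $\P=\{1,\ldots,N\}$, and let $f_i:\R^d\times\R^m\to\R^d$, $i\in\P$, be continuous with $f_i(0,0)=0$. A signal $\sigma:\N_0\to\P$ generates the system
\begin{equation}
\label{e:sys}
x(t+1)=f_{\sigma(t)}(x(t),v(t)),\qquad t\in\N_0 .
\end{equation}

\begin{defn}
The signal $\sigma$ is \emph{stabilizing} if \eqref{e:sys} is ISS, that is, if there are $\beta\in\KL$ and a gain $\gamma\in\Kinfty$ such that
\begin{equation}
\label{e:iss}
\norm{x(t)}\leq\beta(\norm{x(0)},t)+\gamma(\norm{v}_\infty)
\end{equation}
for all $x(0)$, all bounded $v$ and all $t$. It is \emph{uniformly stabilizing} if one pair $\beta,\gamma$ serves all shifts $\sigma(t_0+\cdot)$, $t_0\in\N_0$. It is \emph{exponentially stabilizing} if \eqref{e:iss} holds with $\beta(r,t)=C\lambda^tr$ and $\gamma(r)=Cr$ for some $C>0$ and $0<\lambda<1$.
\end{defn}

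We let $\omega_\sigma(r,R)\in[0,\infty]$ be the supremum of $\norm{x(t)}$ over all $t$, all $\norm{x(0)}\leq r$ and all $\norm{v}_\infty\leq R$.

A map is \emph{piecewise affine} if it is continuous and its domain is a finite union of closed polyhedra on each of which it is affine. It is \emph{rational} if these data are rational. A continuous $h:\R^d\to\R^d$ is \emph{asymptotically homogeneous} if there are continuous maps $h^0,h^\infty$, positively homogeneous of degree one, such that
\[
h(x)=h^0(x)+o(\norm{x})\ \text{ as }x\to0,\qquad h(x)=h^\infty(x)+o(\norm{x})\ \text{ as }\norm{x}\to\infty .
\]
This is a case of homogeneity in the bi-limit \cite{APA}. A piecewise affine $h$ with $h(0)=0$ has this property, with $h=h^0$ near the origin and $h-h^\infty$ bounded. For the last claim, write each coordinate as a maximum of minima of affine functions \cite{Ovch} and delete the constant terms.

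Our negative results concern two classes of systems. In both, $N=2$, $d=10$, and every sequence in $\{1,2\}^{\N_0}$ is an admissible signal.
\begin{enumerate}[label=(\Alph*),leftmargin=*]
\item $f_i(x,v)=Ax+\psi_i(x)+Bv$, where $m=1$, the matrices $A,B$ are rational, and $\psi_i$ is bounded, piecewise affine and rational.
\item $f_i(x,v)=h_i(x)+v$, where $m=10$, and $h_i$ is asymptotically homogeneous and semialgebraic over $\Q$.
\end{enumerate}

\subsection{The underlying digraph}
As in \cite{KC}, the admissible switches are the edges of a digraph $G$ on $\P$, with a self-loop wherever dwelling is allowed. Signals are the infinite walks on $G$. \emph{Throughout, $G$ is strongly connected.} For a walk $W=i_0,i_1,\ldots,i_n$ of length $\abs{W}=n$ we put
\[
\Phi_W=f_{i_{n-1}}(\cdot,0)\circ\cdots\circ f_{i_0}(\cdot,0).
\]
Periodic signals are the repetitions of closed walks. Given $\sigma$, we denote by $W_\sigma(T)$ the closed walk that follows $\sigma(0),\ldots,\sigma(T)$ and then returns to $\sigma(0)$ along a shortest path. That path has fewer than $N$ edges.

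A \emph{window} of $\sigma$ is a block of consecutive values of $\sigma$. A word \emph{occurs} in a sequence if it equals a block of consecutive entries.

\begin{defn}
A \emph{specification} is a sequence $\Cs=(\Cs_k)_{k\in\N}$ of sets of nonempty words over $\{1,2\}$, given by an algorithm that enumerates $\{(k,w):w\in\Cs_k\}$. Let $\gap_k(\sigma)$ be the supremum of the lengths of the windows of $\sigma$ in which no word of $\Cs_k$ occurs. The signal $\sigma$ \emph{meets} $\Cs$ if $\gap_k(\sigma)<\infty$ for every $k$.
\end{defn}

\begin{ex}
\label{ex:aper}
Let $\Cs_k$ consist of the words $w_0\cdots w_k$ with $w_0\neq w_k$. Then $\sigma$ meets $\Cs$ if and only if, for each $k$, its $k$-periodic windows have bounded length. No eventually periodic signal meets $\Cs$.
\end{ex}

\subsection{Computability}
A signal is \emph{computable} if an algorithm returns $\sigma(t)$ on input $t$. A property is \emph{arithmetical} if it is obtained from a decidable one by finitely many quantifiers over integers. A set of integers is $\Sigma^1_1$ if it is defined by one existential quantifier over integer sequences followed by an arithmetical property. It is \emph{$\Sigma^1_1$-complete} if, in addition, every $\Sigma^1_1$ set reduces to it computably. Such a set is not arithmetical.

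The \emph{hyperarithmetical} sequences are those whose graph is $\Sigma^1_1$ and has a $\Sigma^1_1$ complement. They include the computable sequences, and a sequence that is arithmetically definable from a hyperarithmetical one is hyperarithmetical. In particular they include everything computable from the halting problem. A \emph{tree} is a set of finite sequences over $\N$ that is closed under taking prefixes. We use the following theorems of Kleene, (a) and (b), and of Sacks and Tanaka, (c).

\begin{fact}[{\cite[Chapter 16]{Rogers}, \cite[Chapters I--IV]{Sacks}}]
\label{f:logic}
\leavevmode
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item For every $\Sigma^1_1$ set $S$ there are uniformly computable trees $\Tr_n$ such that $n\in S$ if and only if $\Tr_n$ has an infinite path.
\item Some computable tree has an infinite path but no hyperarithmetical one.
\item Every arithmetical subset of $\{0,1\}^{\N}$ of positive coin-tossing measure has a hyperarithmetical element.
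\end{enumerate}
\end{fact}

Computability of real functions is understood as in \cite{Weihrauch}. We need only that it is preserved by composition, and that maxima over closed balls and their products are computable.

\section{Main Results}
\label{s:res}
Our main result shows that the existence of a stabilizing signal does not imply that one can be constructed.

\begin{thm}
\label{t:main}
The following hold in each of the classes {\rm(A)} and {\rm(B)}.
\begin{enumerate}[label=\rm(\alph*),leftmargin=*]
\item The set of systems that admit a stabilizing signal is $\Sigma^1_1$-complete.
\item There is a system that admits a uniformly stabilizing signal, and for which
\begin{itemize}[label=$\circ$,leftmargin=*]
\item no hyperarithmetical signal, hence no periodic or computable one, is stabilizing;
\item no randomized algorithm generates a stabilizing signal with positive probability;
\item no stabilizing signal has a gain $\gamma$ that is bounded on $\N$ by a hyperarithmetical function.
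\end{itemize}
\end{enumerate}
\end{thm}

We derive it from an exact description of the stabilizing signals of certain systems.

\begin{thm}
\label{t:real}
From a specification $\Cs$ one can compute a system of class {\rm(A)} and a system of class {\rm(B)} for each of which the following properties of a signal $\sigma$ are equivalent:
\begin{enumerate}[label=\rm(\roman*),leftmargin=*]
\item $\sigma$ is uniformly stabilizing;
\item $\sigma$ is stabilizing;
\item $\omega_\sigma(r,R)<\infty$ for all $r,R>0$;
\item $\sigma$ meets $\Cs$.
\end{enumerate}
Moreover, for all $\sigma$ and $k$,
\begin{equation}
\label{e:gap}
\gap_k(\sigma)\leq120\,\omega_\sigma(3,k+3).
\end{equation}
For $v\equiv0$ both systems are globally asymptotically stable, uniformly over all signals.
\end{thm}

\begin{rem}
The system in Theorem \ref{t:main}(b) is one of those in Theorem \ref{t:real}. Without inputs it is therefore stable under arbitrary switching. With bounded inputs, computable signals fail even to give the boundedness property (iii). In class (B) this failure is robust: a bounded change of $h_1,h_2$ can be absorbed into $v$, and so does not alter the set of signals satisfying (iii).
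\end{rem}

\begin{rem}
A synthesis method that returns a finite certificate, checkable by an algorithm, succeeds on a computably enumerable set of systems. By Theorem \ref{t:main}(a), no such method is both sound and complete on class (A) or (B), whatever Lyapunov-like functions it uses.
\end{rem}

\begin{rem}
Our examples satisfy Assumptions 1 and 2 of \cite{KC} with $V_i=\norm{\cdot}$ whenever neither subsystem is ISS, as is the case in Theorem \ref{t:main}(b). An ISS subsystem does not remove the obstruction: use the family $2f_1$, $2f_2$, $x/2$, and let $G$ force the third subsystem at every other step. The convention in \cite{KC} that $f_i(x,0)\neq0$ for $x\neq0$ can be met by appending a coordinate $r$ with update $\min\{1,\abs{r}/2+\max_j\abs{x_j}\}$.
\end{rem}

\subsection{Algorithmic construction of stabilizing signals}
We now identify situations in which the search for a closed walk is a complete method. Call matrices $(A_i,B_i)_{i\in\P}$ \emph{controllable along walks} if there is an $n$ such that
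\begin{equation}
\label{e:ctrb}
\begin{pmatrix}A_{i_{n-1}}\cdots A_{i_1}B_{i_0}&\cdots&A_{i_{n-1}}B_{i_{n-2}}&B_{i_{n-1}}\end{pmatrix}
\end{equation}
has rank $d$ for every walk $i_0,\ldots,i_{n-1}$. With $n=d$ this holds outside an algebraic set of tuples $(A_i,B_i)_{i\in\P}$. That set is proper, as one sees by taking all pairs equal to one controllable pair. The property is thus generic, even for $m=1$.

\begin{thm}
\label{t:periodic}
Suppose that \eqref{e:sys} admits a stabilizing signal $\sigma$, and that one of the following holds:
\begin{enumerate}[label=\rm(P\arabic*),leftmargin=*]
\item $f_i(x,v)=h_i(x)+v$ with each $h_i$ piecewise affine;
\item $f_i(x,v)=A_ix+\psi_i(x)+B_iv$ with each $\psi_i$ bounded and piecewise affine, and $(A_i,B_i)_{i\in\P}$ controllable along walks;
\item $f_i(x,v)=h_i(x)+v$ with each $h_i$ asymptotically homogeneous, and $\sigma$ achieves a linear gain $\gamma$.
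\end{enumerate}
Then there is a closed walk $W$ on $G$ with
\begin{equation}
\label{e:contr}
\norm{\Phi_W(x)}\leq\tfrac12\norm{x}\quad\text{for all }x\in\R^d .
\end{equation}
For subsystems of any of these three forms, the repetition of any closed walk satisfying \eqref{e:contr} is exponentially stabilizing.
\end{thm}

\begin{rem}
For rational data in (P1) or (P2), condition \eqref{e:contr} is decidable by the Tarski--Seidenberg theorem. Testing the closed walks in order of length is therefore a procedure that halts exactly when a stabilizing signal exists, and then returns a periodic one. It cannot be made to halt on all instances of (P1), because the linear case is undecidable \cite{TB}.
\end{rem}

\begin{rem}
Class (A) is contained in the class obtained from (P2) by dropping controllability. Class (B) is contained in the class obtained from (P3) by dropping linearity of the gain, and in the one obtained from (P1) by allowing semialgebraic maps. By Theorem \ref{t:main}, after any one of these changes not even computable signals suffice.
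\end{rem}

For general computable subsystems, a computable signal can fail to exist only if the comparison functions cannot be bounded computably.

\begin{thm}
\label{t:comp}
Let the maps $f_i$ be computable. Suppose that some signal satisfies \eqref{e:iss} with $\beta(\cdot,0)\leq\chi$ and $\gamma\leq\chi$ for a computable $\chi\in\Kinfty$. Then there is a computable sequence of closed walks $W_1,W_2,\ldots$ at a common vertex whose concatenation is stabilizing.
\end{thm}

No bound on the rate of decay of $\beta$ is assumed. The new signal need not achieve the original $\beta$ and $\gamma$.

\section{Numerical Example}
\label{s:numex}
The failure of periodic switching can already be checked by hand in the plane. Fix $0<\theta<1$, put $S(r)=\operatorname{sign}(r)(\abs{r}-\abs{r}^\theta)_+$, allow all switches, and let
\[
f_1(x,v)=\begin{pmatrix}2S(x_1)\\ \frac12S(x_2)\end{pmatrix}+v,\qquad
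f_2(x,v)=\begin{pmatrix}\frac13S(x_1)\\ 3S(x_2)\end{pmatrix}+v .
\]
The maps $f_i(\cdot,0)$ are asymptotically homogeneous. Suppose that a closed walk uses subsystem $i$ exactly $n_i$ times. Since $S(r)/r\to1$ as $r\to\infty$, it multiplies large values of $x_1$ by nearly $2^{n_1}3^{-n_2}$, and large values of $x_2$ by nearly the reciprocal. One of these numbers exceeds $1$. Hence every periodic signal has an unbounded solution with $v\equiv0$.

Now let $c(0)=1$. If $c(t)<3$, set $\sigma(t)=1$ and $c(t+1)=2c(t)$; otherwise set $\sigma(t)=2$ and $c(t+1)=c(t)/3$. This gives $\sigma=1,1,2,1,1,2,1,2,1,1,2,\ldots$ and $1\leq c(t)<6$. With $R=\norm{v}_\infty$, both $u=\abs{x_1}/c$ and $u=c\abs{x_2}$ satisfy
\[
u(t+1)\leq\bigl(u(t)-\tfrac16u(t)^\theta\bigr)_++6R
\leq\max\Bigl\{\bigl(u(t)-\tfrac1{12}u(t)^\theta\bigr)_+,\ 6R+(72R)^{1/\theta}\Bigr\}.
\]
The map $u\mapsto(u-u^\theta/12)_+$ is nondecreasing, and its iterates decrease to $0$. So $\sigma$ is stabilizing with $\gamma(R)=7\bigl(6R+(72R)^{1/\theta}\bigr)$. As $\theta$ may be close to $1$, the linear gain in (P3) cannot be replaced by $C(R+R^{1+\varepsilon})$ for any $\varepsilon>0$.

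\section{Conclusion}
\label{s:concl}
Repeating a closed walk is a complete synthesis method under the hypotheses of Theorem \ref{t:periodic}. Just outside these hypotheses, a system with two finitely described subsystems can have stabilizing signals of which none can be generated by an algorithm. We have not tried to minimize the dimension $10$. Polynomial subsystems, continuous time and state-dependent switching are not covered by our negative results.

\section{Proofs}
\label{s:proofs}
We begin with a version of the asymptotic gain characterization of ISS \cite{SontagWang}.

\begin{lem}
\label{l:iss}
Let $\mathcal S$ be a set of signals, and let $\Gamma:(0,\infty)\to(0,\infty)$ satisfy $\Gamma(R)\to0$ as $R\to0$. Suppose that for all $r,R>0$ there is a $T$ such that $\norm{x(t)}\leq\Gamma(R)$ whenever $\sigma\in\mathcal S$, $\norm{x(0)}\leq r$, $\norm{v}_\infty\leq R$ and $t\geq T$. Then \eqref{e:iss} holds with one pair $\beta,\gamma$ for all $\sigma\in\mathcal S$.
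\end{lem}

\begin{proof}
Put $\omega(r)=\sup_{\sigma\in\mathcal S}\omega_\sigma(r,r)$. Up to a fixed time, solutions are given by finitely many continuous maps that vanish at the origin. Together with the hypothesis, this shows that $\omega$ is finite and that $\omega(r)\to0$ as $r\to0$. Choose $\gamma\in\Kinfty$ with $\gamma\geq\omega$ and $\gamma(2^{j-1})\geq\Gamma(2^j)$ for all integers $j$.

Let $\beta_0(r,t)$ be the supremum of $(\norm{x(t')}-\gamma(\norm{v}_\infty))_+$ over $\sigma\in\mathcal S$, $\norm{x(0)}\leq r$, bounded $v$ and $t'\geq t$. Inputs with $\norm{v}_\infty\geq r$ contribute $0$, so $\beta_0(r,t)\leq\omega(r)$. Given $\varepsilon>0$, choose $j_0$ with $\Gamma(2^{j_0})\leq\varepsilon$. For large $t$, inputs with $\norm{v}_\infty\leq2^{j_0}$ contribute at most $\varepsilon$, and those in the finitely many remaining dyadic ranges below $r$ contribute $0$. Thus $\beta_0(r,t)\to0$ as $t\to\infty$. A function that is monotone in each argument and has these two properties is majorized by a $\KL$ function \cite{Kellett}.
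\end{proof}

\subsection{Proof of Theorem \ref{t:real}}
Fix a specification $\Cs$. We first build a machine that reads the signal and emits a pulse each time it has confirmed one more of the sets $\Cs_1,\Cs_2,\ldots$

\begin{lem}
\label{l:machine}
One can compute rational piecewise affine maps $M_1,M_2:\R^5\to[0,1]^5$ and $P:\R^5\to[0,1]$ with $P(0)=0$ and the following properties. For $y\in\{1,2\}^{\N_0}$, let $q_0=0$ and $q_{n+1}=M_{y(n)}(q_n)$. Then $P(q_n)\in\{0,1\}$, and
\begin{enumerate}[label=\rm(M\arabic*),leftmargin=*]
\item if no word of $\Cs_k$ occurs in $y(0)\cdots y(n-1)$, then $\sum_{j\leq n}P(q_j)\leq k-1$;
\item if a word of each $\Cs_k$ occurs in $y$, then $\sum_jP(q_j)=\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider a deterministic machine with a finite control and four stacks over $\{1,2\}$, initially empty. At each step it reads one letter of $y$, inspects the top of each stack, and pushes or pops at most one symbol on each. Two stacks simulate the tape of a Turing machine. The other two are buffers, one of which is active, and each incoming letter is pushed on the active buffer.

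The machine works in stages. In stage $j$ it exchanges the roles of the buffers, and empties the inactive one onto the tape, appending its letters in the correct order to the stored prefix of $y$. It then runs the enumeration of $\Cs$ for $j$ steps. Suppose it has emitted $k-1$ pulses so far. If an enumerated word of $\Cs_k$ occurs in the stored prefix, it emits a pulse by spending one step in a designated control state, different from the initial one. Each stage ends, so the pulses satisfy (M1) and (M2).

Encode the control states by distinct rationals in $[0,1]$, the initial state by $0$. Encode a stack $w_1\cdots w_n$, read from the top, by $\sum_j2w_j6^{-j}$. The empty stack is $0$, and a stack with top $w$ lies in $[2w/6,(2w+1)/6]$. Pushing and popping $w$ are the maps $u\mapsto(u+2w)/6$ and $u\mapsto6u-2w$. The encoded configurations thus lie in finitely many disjoint compact boxes $Q$. On each box, every coordinate of the next configuration (for a given letter), and the indicator of a pulse, is a rational affine function $\ell_Q$. Extend each of them to $\R^5$ by
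\[
q\mapsto\clip\bigl(\max\nolimits_Q\{\ell_Q(q)-\Lambda\dist_\infty(q,Q)\}\bigr),
\]
where $\dist_\infty$ is the distance in the maximum norm. For a large integer $\Lambda$, computable from the data, this leaves the values on encoded configurations unchanged.
\end{proof}

\subsubsection*{The construction}
Let $\xi=(p,z,q,\phi)\in\R^2\times\R\times\R^5\times\R$ with $p=(a,b)$, and let $s\in\R$. Write $J(a,b)=(-b,a)$, and put
\[
\kappa=\clip(\abs{s}-z_+-1),\qquad\rho=\clip\bigl(16(\abs{b}-2)\bigr),\qquad\pi=\clip(P(q)+\phi).
\]
Define $F_i(\xi,s)=(p',z',q',\phi')$ by
\begin{align}
p'&=p+\tfrac14\bigl(J\sat(p)-\tfrac12\sat(p)+\sat_\kappa(p)\bigr),\label{e:p}\\
z'&=z+\sat\bigl(\min\{z_++\pi,\abs{b}\}-z\bigr),\label{e:z}\\
q'&=\min\{M_i(q),\rho\}\ \text{(coordinatewise)},\qquad\phi'=\min\{\rho,\ \clip(2\phi)+1-\rho\}.\label{e:q}
\end{align}
The point $p$ turns around the origin. It is damped unless the input $s$ exceeds the counter $z$ by more than $1$. The counter adds up the pulses $\pi$. The gate $\rho$ resets the machine when $\abs{b}\leq2$, and lets it run when $\abs{b}\geq2+\frac1{16}$. An intermediate value of $\rho$ may corrupt $q$, but it also makes $\phi$ positive. Then $\phi$ doubles up to $1$ and supplies pulses of its own.

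Let $\Pi$ be the coordinate projection onto $(p,z)$. The map $F_i$ is rational and piecewise affine, $F_i(0,s)=0$, and $F_i(\xi,s)-\Pi\xi$ is bounded. The system of class (A) has state $x=(\xi,s)\in\R^{10}$ and
\[
f_i(x,v)=(F_i(\xi,s),\,v).
\]
For class (B), let $\Psi(\xi)=(1+\norm{\xi}^2)\xi$, a semialgebraic homeomorphism of $\R^9$. Take $x=(Y,s)$ and
\[
h_i(x)=\bigl(\Psi(F_i(\Psi^{-1}(Y),s)),\,0\bigr).
\]
This map is asymptotically homogeneous. At the origin this holds because $F_i$ is piecewise affine and $\Psi$ is tangent to the identity. At infinity, $F_i=\Pi\xi+O(1)$ shows that the first block of $h_i$ equals $\norm{\Pi Y}^2\norm{Y}^{-2}\Pi Y+O(1+\norm{Y}^{2/3})$.

To treat both systems at once, call $(\xi(t))$ an \emph{$R$-trajectory} for $\sigma$ if
\begin{equation}
\label{e:Rtraj}
\xi(t+1)=F_{\sigma(t)}(\xi(t),s(t))+e(t),\quad\abs{s(t)}\leq R,\quad\norm{e(t)}\leq\frac{R}{1+\norm{\xi(t+1)}^2}.
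\end{equation}
The identity
\[
2\bigl\langle\norm{\xi}^2\xi-\norm{\zeta}^2\zeta,\xi-\zeta\bigr\rangle=(\norm{\xi}^2+\norm{\zeta}^2)\norm{\xi-\zeta}^2+(\norm{\xi}^2-\norm{\zeta}^2)^2
\]
gives $\norm{\Psi(\xi)-\Psi(\zeta)}\geq\frac12(1+\norm{\xi}^2)\norm{\xi-\zeta}$. Hence a solution of either system with $\norm{v}_\infty\leq R$ yields a $2R$-trajectory from time $1$ on, where $\xi=\Psi^{-1}(Y)$ in class (B). Conversely, a trajectory with $e\equiv0$ is realized in both systems by feeding $s(t+1)$ into the last coordinate at time $t$, and then $\norm{x(t)}\geq\norm{p(t)}$.

\subsubsection*{The oscillator}
Let $V(p)=\int_0^a\sat(r)\,dr+\int_0^b\sat(r)\,dr$. This function is convex and $\sqrt2$-Lipschitz. Its gradient $g=\sat(p)$ is $1$-Lipschitz, and
\[
V\leq\abs{a}+\abs{b}\leq V+1,\qquad\norm{g}^2\geq\min\{1,2V\}.
\]
The step \eqref{e:p} has the form
\begin{equation}
\label{e:step}
a'-a=\tfrac14(-\sat(b)+u_1),\qquad b'-b=\tfrac14(\sat(a)+u_2),\qquad\abs{u_1},\abs{u_2}\leq\tfrac12 .
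\end{equation}
So each coordinate moves by at most $\frac38$, and $V(p')\leq V(p)+\frac34$. Furthermore,
\begin{align}
\kappa=0&\implies V(p')\leq V(p)-\tfrac18\norm{g}^2+\tfrac5{128}\norm{g}^2\leq V(p)-\tfrac1{12}\norm{g}^2,\label{e:down}\\
\kappa\geq\tfrac34&\implies V(p')\geq V(p)+\langle g,p'-p\rangle\geq V(p)+\tfrac1{16}\norm{g}^2.\label{e:up}
\end{align}
We abbreviate $V(p(t))$ to $V(t)$.

\begin{lem}
\label{l:sound}
Both systems satisfy \eqref{e:gap}.
\end{lem}

\begin{proof}
Suppose that no word of $\Cs_k$ occurs in $\sigma(t_0)\cdots\sigma(t_0+n-1)$. We construct a trajectory with $e\equiv0$, starting from $p(0)=(\frac12,0)$ and $(z,q,\phi)(0)=0$.

For $t<t_0$, take $s(t)=2$ if $\norm{p(t)}\leq\frac12$, and $s(t)=0$ otherwise. While $\norm{p}\leq1$, the variables $z,q,\phi$ stay at zero, and these two choices multiply $\norm{p}$ by $\sqrt{85}/8$ and $\sqrt{53}/8$ respectively. So $\sqrt{53}/16\leq\norm{p(t)}\leq\sqrt{85}/16$ for $t\leq t_0$. In particular $V(t_0)>\frac1{10}$ and $\rho(t_0)=0$.

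For $t_0\leq t<t_0+n$, take $s(t)=z(t)_++1+\kappa(t)$, where $\kappa(t)\in\{\frac34,1\}$ is chosen so that $\abs{b(t+1)}$ avoids the open interval $(2,2+\frac1{16})$. If $\abs{b(t)}<1$, both choices work. Otherwise the two resulting values of $\abs{b(t+1)}$ differ by exactly $\frac1{16}$, so at least one works. Consequently $\rho\in\{0,1\}$ and $\phi=0$ throughout. The variable $q$ follows the machine of Lemma \ref{l:machine}, restarted after each time at which $\rho=0$.

By induction, $0\leq z(t)\leq\abs{b(t)}+1$ and $z(t+1)=\min\{z(t)+\pi(t),\abs{b(t)}\}$. So $z\leq2$ at each restart. Each run of the machine reads only letters of the window, and (M1) gives $z\leq k+1$. Hence $\abs{s}\leq k+3$. The initial state has norm at most $3$ in both systems. By \eqref{e:up}, $V$ grows by at least $\frac1{80}$ at each step of the window. Therefore
\[
n\leq80V(t_0+n)\leq80\sqrt2\,\norm{p(t_0+n)}\leq120\,\omega_\sigma(3,k+3).\qedhere
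\]
\end{proof}

For the converse we need two properties of the counter along an $R$-trajectory. First, \eqref{e:z} and $\pi\leq1$ give
\begin{equation}
\label{e:zlow}
z(t+1)\geq\min\{z(t)+\pi(t),\abs{b(t)}\}-\norm{e(t)}.
\end{equation}
Second, let $\abs{b(t)}\leq b_0\leq\infty$, and let $D(\cdot)$ be the distance from $z(\cdot)$ to $[0,b_0]$. Then
\begin{equation}
\label{e:zdist}
D(t+1)\leq\max\{2R,\ D(t)-\tfrac34\}.
\end{equation}
Indeed, \eqref{e:z} moves $z$ towards a point of $[0,b_0]$, either by one unit or all the way. So $D(t+1)\leq(D(t)-1)_++\norm{e(t)}$. If $D(t+1)>2R$, then $D(t)>1$ because $\norm{e(t)}\leq R$, and $\norm{e(t)}\leq R/(1+D(t+1)^2)<\frac14$.

\begin{lem}
\label{l:complete}
Let $\sigma$ meet $\Cs$, and let $R\in\N$. There is a constant $V^*$ with the following property. For each $r$ there is a $T$ such that every $R$-trajectory for a shift of $\sigma$ with $\norm{\xi(0)}\leq r$ satisfies $V(t)\leq V^*$ for all $t\geq T$.
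\end{lem}

\begin{proof}
We always have $V(t+1)\leq V(t)+1+2R$. By \eqref{e:zdist} with $b_0=\infty$, after a time bounded in terms of $r$ we have $z\geq-2R$ forever. We discard that initial period. Put $Z=R+3$.

\emph{Step 1: every start produces many pulses.} Let $X$ be the closure of the set of shifts of $\sigma$ in $\{1,2\}^{\N_0}$. It is compact and shift invariant. Since $\gap_k(\sigma)<\infty$, a word of each $\Cs_k$ occurs in each $y\in X$.

For $(\theta,y)\in[0,1]\times X$, run \eqref{e:q} from $(q,\phi)=0$ with letters $y(0),y(1),\ldots$ and gates $\theta,1,1,\ldots$ Let $\bar\pi_n(\theta,y)\geq0$ be the value of $\pi$ after $n$ steps; it is continuous in $(\theta,y)$. We have $\sum_n\bar\pi_n=\infty$ in all cases. For $\theta=1$ this is (M2). For $\theta=0$ it is (M2) for the shift of $y$. For $0<\theta<1$, the first step makes $\phi=\min\{\theta,1-\theta\}>0$, so eventually $\phi=\bar\pi_n=1$. By compactness there is an $H_0>10Z$ such that
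\begin{equation}
\label{e:dini}
\sum_{n=10Z}^{H_0-1}\bar\pi_n(\theta,y)>2R+Z+1\quad\text{for all }(\theta,y)\in[0,1]\times X.
\end{equation}

Put $H=H_0+10Z+21$, and choose an integer $K\geq64H$. Note that $K\geq34R$ and $2RH_0/K^2\leq1$. The update \eqref{e:q} and the function $\pi$ are Lipschitz in $(q,\phi)$, uniformly in the gate and the letter. So we may take $K$ so large that errors of norm at most $2R/K^2$, in the initial value of $(q,\phi)$ and in each update, change the sum in \eqref{e:dini} by at most $1$.

\emph{Step 2: motion far from the origin.} Let $I=[t',t'']$ be an interval of times on which $V\geq K$. In Steps 2--4 all times belong to $I$, and assertions about later times apply unless $I$ ends first. On $I$,
\begin{equation}
\label{e:err}
\norm{e(t)}\leq2R/V(t+1)^2\leq2R/K^2\leq\tfrac1{100}.
\end{equation}
Thus $a$ and $b$ move by less than $\frac12$ per step, and $V(t+1)\leq V(t)+1$. Call $t$ \emph{damped} if $\kappa(t)=0$, which is the case when $z(t)\geq R$. At a damped time, \eqref{e:down} and \eqref{e:err} give $V(t+1)\leq V(t)-\frac1{16}$.

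If $\abs{b(t)}\leq Z$, then $\abs{a(t)}\geq K-Z\geq K/2+1$. So within $K$ steps of $t$, the coordinate $a$ keeps its sign and $\abs{a}\geq1$. By \eqref{e:step}, during these steps $b$ moves in one direction, by at least $\frac1{10}$ per step. Call $t$ a \emph{release} if $\abs{b(t)}\leq2<\abs{b(t+1)}$. We obtain:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $t$ is a release, then $\abs{b(t+1+n)}>2+n/10$ for $0\leq n<K$. In particular, releases are more than $K$ steps apart.
\item If $\abs{b(t-1)}>Z\geq\abs{b(t)}$, then a release occurs by time $t+10(Z+2)$.
\item The first release occurs within a number of steps bounded in terms of $V(t')$.
\end{enumerate}
For (c), note that a release occurs at most $41$ steps after any time with $\abs{b}\leq2$. While $b>2$, \eqref{e:step} shows that $a$ decreases by at least $\frac1{10}$ per step, and so does $b$ once $a\leq-1$. Hence $\abs{b}\leq2$ is reached in bounded time. The case $b<-2$ is symmetric.

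\emph{Step 3: from a release to the next one, or to the end of $I$ if there is none, at most $H$ steps are not damped.} Let $t$ be a release. Since $\rho(t)=0$, we have $\norm{(q,\phi)(t+1)}\leq\norm{e(t)}$. By (a), the gates at times $t+1,\ldots,t+K$ are $\theta,1,\ldots,1$ for some $\theta$. So \eqref{e:dini} and the choice of $K$ give
\[
\sum_{n=10Z}^{H_0-1}\pi(t+1+n)\geq2R+Z.
\]
Also $\abs{b(t+1+n)}>Z$ for $10Z\leq n\leq H_0$. Iterating \eqref{e:zlow} from $z(t+1+10Z)\geq-2R$, we find that at time $u_0=t+1+H_0$,
\[
z(u_0)\geq Z-2RH_0/K^2\geq R+2.
\]

We claim that all times from $u_0$ on are damped as long as $\abs{b}>Z$. Suppose that the times $u_0,\ldots,u$ are damped and satisfy $\abs{b}>Z$. Then $V$ decreases by at least $\frac1{16}$ at each of them and stays at least $K$. By \eqref{e:err},
\[
\sum_{j=u_0}^u\norm{e(j)}\leq\sum_{j\geq0}\frac{2R}{(K+j/16)^2}\leq\frac{34R}{K}\leq1.
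\]
Now \eqref{e:zlow} gives $z(u+1)\geq R+1$, so $u+1$ is damped. This proves the claim. Once $\abs{b}\leq Z$, the next release follows within $10(Z+2)$ steps by (b). The number of undamped steps is thus at most $H_0+1+10(Z+2)=H$.

\emph{Step 4: conclusion.} Over a stretch of $n$ steps as in Step 3, $V$ increases by at most $H-(n-H)/16\leq2H-n/16$. Between consecutive releases we have $n>K\geq64H$, so this is at most $-n/32$. If $t_1$ is the first release in $I$, it follows that
\[
K\leq V(t'')\leq V(t_1)+2H-(t''-t_1)/32.
\]
Together with (c), this gives $t''-t'\leq T_0(V(t'))$ for a nondecreasing function $T_0$ that depends on neither the trajectory nor the shift.

So $V$ falls below $K$ within a time bounded in terms of $r$. Every later maximal interval on which $V\geq K$ starts with $V\leq K':=K+1+2R$. We may take $V^*=K'+T_0(K')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:real}]
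The implications (i)$\Rightarrow$(ii)$\Rightarrow$(iii) are immediate. Lemma \ref{l:sound} gives \eqref{e:gap}, and hence (iii)$\Rightarrow$(iv).

Consider an $R$-trajectory with $0<R\leq\frac1{24}$, for an arbitrary signal. Then $\kappa\equiv0$, and \eqref{e:down} gives
\[
V(t+1)\leq V(t)-\tfrac1{12}\min\{1,2V(t)\}+\sqrt2R .
\]
The right side increases with $V(t)$, and is at most $V(t)-R/2$ when $V(t)\geq12R$. So after a time bounded in terms of $R$ and $\norm{\xi(0)}$, we have $V\leq12R$ forever. Then $\norm{p}\leq\sqrt{24R}\leq1$ and $\rho=0$, so from the next step $\norm{(q,\phi)}\leq R$. By \eqref{e:zdist}, $\abs{z}\leq\sqrt{24R}+2R$ after a further bounded time. We have obtained an ultimate bound on $\norm{\xi}$ that tends to $0$ with $R$.

Apply Lemma \ref{l:iss} to the set of all signals, with $v$ replaced in \eqref{e:sys} by its projection on the ball of radius $\frac1{48}$. This proves the last assertion of the theorem.

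Finally, let $\sigma$ meet $\Cs$, and let $R\in\N$. Lemma \ref{l:complete} gives an ultimate bound on $p$. From time $1$ on, the coordinates of $q$ and $\phi$ are at most $1+R$ in absolute value, and \eqref{e:zdist} gives an ultimate bound on $z$. All these bounds, and the times needed to reach them, are uniform over the shifts of $\sigma$ and over bounded sets of initial states. Together with the case of small $R$, this verifies the hypothesis of Lemma \ref{l:iss} for both systems, with $\mathcal S$ the set of shifts of $\sigma$. Hence (iv)$\Rightarrow$(i).
\end{proof}

\subsection{Proof of Theorem \ref{t:main}}
\begin{lem}
\label{l:tree}
From a computable tree $\Tr$ one can compute a specification $\Cs$ with the following properties. If $\Tr$ has an infinite path, then some Sturmian signal meets $\Cs$. If $\sigma$ meets $\Cs$, then $\Tr$ has an infinite path that is arithmetically definable from $\sigma$.
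\end{lem}

\begin{proof}
List all finite sequences over $\N$ as $\nu_1,\nu_2,\ldots$ The irrationals in $[0,1]$ whose continued fraction begins with $\nu_j$ are the irrational points of an open interval $I_j$ with rational endpoints. Put
\[
\Omega_k=[0,1]\setminus\bigcup\{I_j:j\leq k,\ \nu_j\notin\Tr\},\qquad\Omega=\bigcap_k\Omega_k .
\]
The irrationals in $\Omega$ are exactly those whose continued fraction is an infinite path of $\Tr$. For $\alpha\in[0,1]$ let $y_\alpha(t)=1+\lfloor(t+1)\alpha\rfloor-\lfloor t\alpha\rfloor$; for irrational $\alpha$ this is a Sturmian sequence. Define
\[
\Cs_{2k-1}=\{w_0\cdots w_k:w_0\neq w_k\},\qquad\Cs_{2k}=\{y_\alpha(0)\cdots y_\alpha(k-1):\alpha\in\Omega_k\cap\Q\}.
\]

Let $\alpha\in\Omega$ be irrational. A given prefix of $y_\alpha$ recurs at every $t$ for which the fractional part of $t\alpha$ is small enough. By minimality of the rotation, it recurs with bounded gaps. The point $\alpha$ is interior to $\Omega_k$, and nearby rationals give the same prefix of length $k$, so that prefix lies in $\Cs_{2k}$. Since $y_\alpha$ is not periodic, a word of $\Cs_{2k-1}$ occurs in some prefix. Hence $y_\alpha$ meets $\Cs$.

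Conversely, let $\sigma$ meet $\Cs$. By exhaustive search we compute from $\sigma$ rationals $\alpha_k\in\Omega_k$ such that $y_{\alpha_k}(0)\cdots y_{\alpha_k}(k-1)$ occurs in $\sigma$. The number $\alpha=\limsup_k\alpha_k$ belongs to $\Omega$ and is arithmetically definable from $\sigma$.

Suppose that $\alpha$ is rational, with denominator $n$. Pass to a subsequence converging to $\alpha$ whose terms are all at least $\alpha$, or all less than $\alpha$. For each $t\geq1$, the integers $\lfloor t\alpha_k\rfloor$ converge to $\lfloor t\alpha\rfloor$ in the first case, and to $\lceil t\alpha\rceil-1$ in the second. So $y_{\alpha_k}$ converges pointwise to a sequence that is $n$-periodic from $t=1$ on. Then $\sigma$ has arbitrarily long $n$-periodic windows, contradicting $\gap_{2n-1}(\sigma)<\infty$. Thus $\alpha$ is irrational, and its continued fraction is the required path.
\end{proof}

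\begin{proof}[Proof of Theorem \ref{t:main}]
(a) Hardness follows from Fact \ref{f:logic}(a), Lemma \ref{l:tree} and Theorem \ref{t:real}. For membership, consider positive rationals $R,\Gamma$ and the following statement $U(R,\Gamma)$: for every $r\in\N$ there is a $T$ such that, for every $t\geq T$, all solutions with $\norm{x(0)}\leq r$ and $\norm{v}_\infty\leq R$ satisfy $\norm{x(t)}\leq\Gamma$. By the Tarski--Seidenberg theorem, the last clause is decidable from $\sigma(0),\ldots,\sigma(t-1)$. By \eqref{e:iss} and Lemma \ref{l:iss}, $\sigma$ is stabilizing if and only if $\forall R\,\exists\Gamma\,U(R,\Gamma)$ and $\forall\Gamma\,\exists R\,U(R,\Gamma)$. This is an arithmetical property of $\sigma$ and the system.

(b) Apply Lemma \ref{l:tree} and Theorem \ref{t:real} to the tree of Fact \ref{f:logic}(b). Some Sturmian signal is uniformly stabilizing. A hyperarithmetical stabilizing signal would give a hyperarithmetical path, so there is none.

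For a randomized algorithm, the coin sequences on which it generates a stabilizing signal form an arithmetical set. If this set had positive measure, Fact \ref{f:logic}(c) would give a hyperarithmetical coin sequence in it, and hence a hyperarithmetical stabilizing signal.

Finally, suppose that a stabilizing $\sigma$ has a gain bounded on $\N$ by a hyperarithmetical function. By \eqref{e:gap}, $\gap_k(\sigma)\leq120(\beta(3,0)+\gamma(k+3))\leq n_k$ for a hyperarithmetical integer sequence $(n_k)$. The signals with $\gap_k\leq n_k$ for all $k$ are the infinite paths of a binary tree that is arithmetically definable from $(n_k)$. This tree has an infinite path. By K\"onig's lemma its leftmost infinite path is arithmetically definable from $(n_k)$. That path is a hyperarithmetical stabilizing signal, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{t:periodic}}
The next lemma uses a classical test input from the theory of linear dichotomies \cite{Coppel}. It needs only homogeneity.

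\begin{lem}
\label{l:perron}
Let $\bar h_t:\R^d\to\R^d$, $t\in\N_0$, be positively homogeneous of degree one. Suppose that all solutions of $x(t+1)=\bar h_t(x(t))+w(t)$ with $x(0)=0$ and $\norm{w}_\infty\leq1$ are bounded in norm by $C$. Then every solution of $\zeta(t+1)=\bar h_t(\zeta(t))$ satisfies $\norm{\zeta(T)}\leq C^2\norm{\zeta(1)}/T$ for $T\geq1$.
\end{lem}

\begin{proof}
We may assume $\zeta(T)\neq0$, so that $\zeta(t)\neq0$ for $t\leq T$. Put $c(t)=\sum_{j=1}^t\norm{\zeta(j)}^{-1}$. Up to time $T$, $x(t)=c(t)\zeta(t)$ is the solution for the input $w(t)=\zeta(t+1)/\norm{\zeta(t+1)}$. So $c(t)\norm{\zeta(t)}\leq C$. This gives $\norm{\zeta(t)}\leq C\norm{\zeta(1)}$ for $1\leq t\leq T$, and hence $c(T)\geq T/(C\norm{\zeta(1)})$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:periodic}]
In all three cases $h_i=f_i(\cdot,0)$ is asymptotically homogeneous. So $\norm{h_i(x)}\leq L\norm{x}$ for some $L\geq1$. The maps $h_i(\lambda\,\cdot)/\lambda$ converge uniformly on bounded sets, to $h_i^0$ as $\lambda\to0$ and to $h_i^\infty$ as $\lambda\to\infty$. It follows that compositions of the $h_i$ are asymptotically homogeneous, and that their limits are the compositions of the limits. For $\star\in\{0,\infty\}$ put $\Phi_T^\star=h^\star_{\sigma(T-1)}\circ\cdots\circ h^\star_{\sigma(0)}$.

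\emph{Step 1: $\Phi^0_T$ and $\Phi_T^\infty$ tend to $0$ uniformly on the unit sphere.} In case (P3), let $\gamma(r)=Cr$. By rescaling, the maps $h_{\sigma(t)}(\lambda\,\cdot)/\lambda$ satisfy the bound in the hypothesis of Lemma \ref{l:perron} for every $\lambda>0$. The bound passes to both limits, and the lemma applies.

In cases (P1) and (P2), $h_i=h_i^0$ on a ball around the origin. For small $r>0$, unforced solutions with $\norm{x(0)}=r$ stay in that ball. So $\norm{\Phi_T^0(x)}\leq\beta(r,T)\norm{x}/r$ for all $x$.

In case (P1), $\norm{h_i-h_i^\infty}\leq D$ for some $D$. A solution for the maps $h_i^\infty$ with input bounded by $1$ is a solution of \eqref{e:sys} with input bounded by $1+D$. Lemma \ref{l:perron} applies with $C=\gamma(1+D)$.

In case (P2), $h_i^\infty(x)=A_ix$. Over the $k$th block of $n$ steps,
\[
x((k+1)n)=\bar A_kx(kn)+\bar B_ku+E_k(x(kn),u).
\]
Here $u$ lists the inputs of the block, $\bar A_k$ is the product of the matrices $A_{\sigma(t)}$, and $\bar B_k$ is one of the finitely many matrices \eqref{e:ctrb}. For some $D$ independent of $k$, the continuous map $E_k$ is bounded by $D$, and $\bar B_k$ has a right inverse $\bar B_k^+$ of norm at most $D$. Given $x$ and $\norm{w}\leq1$, Brouwer's theorem yields a fixed point of $u\mapsto\bar B_k^+(w-E_k(x,u))$ with $\norm{u}\leq D(1+D)$. For this input the next state is $\bar A_kx+w$. So Lemma \ref{l:perron} applies to the maps $\bar A_k$ with $C=\gamma(D(1+D))$, which completes Step 1.

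\emph{Step 2: a closed walk satisfying \eqref{e:contr}.} By Step 1, for large $T$ both homogeneous limits of $\Phi_{W_\sigma(T)}$ have norm at most $\frac14$ on the unit sphere. Fix such a walk $W_0=W_\sigma(T)$. There are $0<r_0<r_1$ such that $\norm{\Phi_{W_0}(x)}\leq\frac12\norm{x}$ whenever $\norm{x}\leq r_0$ or $\norm{x}\geq r_1$. With $M=L^{\abs{W_0}}r_1$, the iterates satisfy
\begin{equation}
\label{e:iter}
\norm{\Phi_{W_0}^j(x)}\leq\max\{2^{-j}\norm{x},M\}\quad\text{for all }x\text{ and }j.
\end{equation}
By \eqref{e:iss}, for large $T'$ the walk $W_1=W_\sigma(T')$ maps the ball of radius $M$ into the ball of radius $r_0$. Put $L_1=L^{\abs{W_1}}$. Let $W$ consist of $j$ copies of $W_0$, then $W_1$, then $j$ more copies of $W_0$.

If $\norm{x}>2^jM$, then \eqref{e:iter} gives $\norm{\Phi_W(x)}\leq\max\{4^{-j}L_1,2^{-j}\}\norm{x}$. If $\norm{x}\leq2^jM$, then after the first $j$ copies the state has norm at most $\min\{M,(M/r_0)\norm{x}\}$. After $W_1$ it lies in the ball of radius $r_0$, and so $\norm{\Phi_W(x)}\leq2^{-j}L_1(M/r_0)\norm{x}$. For large $j$ we obtain \eqref{e:contr}.

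\emph{Step 3: \eqref{e:contr} implies exponential stabilization.} The maps $h_i(\lambda\,\cdot)/\lambda$, $\lambda>0$, are equicontinuous on the ball of radius $2$, since they converge uniformly at both ends of the range of $\lambda$. So for each $\varepsilon>0$ there is a $\delta>0$ such that $\norm{h_i(x+w)-h_i(x)}\leq\varepsilon\norm{x}$ whenever $\norm{w}\leq\delta\norm{x}$. For other $w$ the left side is at most $L(1+2/\delta)\norm{w}$. Thus
\[
\norm{h_i(x+w)-h_i(x)}\leq\varepsilon\norm{x}+C_\varepsilon\norm{w}\quad\text{for all }x,w.
\]
By induction on the length of a walk $W$, for each $\varepsilon>0$ there is a $C$ such that solutions along $W$ satisfy $\norm{x(\abs{W})-\Phi_W(x(0))}\leq\varepsilon\norm{x(0)}+C\norm{v}_\infty$. Take $\varepsilon=\frac14$ and a closed walk satisfying \eqref{e:contr}. Under its repetition,
\[
\norm{x((k+1)\abs{W})}\leq\tfrac34\norm{x(k\abs{W})}+C\norm{v}_\infty .
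\]
The bound $\norm{h_i(x)}\leq L\norm{x}$ handles the intermediate times.
\end{proof}

\subsection{Proof of Theorem \ref{t:comp}}
Let $\sigma$ be the given signal. We may assume $\chi(r)\geq r$. Put
\[
\ell(r)=r+\max\{\norm{f_i(x,v)}:i\in\P,\ \norm{x}\leq r,\ \norm{v}\leq r\},\qquad\eta(r)=\ell^{\circ N}(2\chi(r)),
\]
where $\ell^{\circ N}$ is the $N$th iterate of $\ell$. Both are computable $\Kinfty$ functions. Fix $r,k\in\N$. If $T$ is so large that $\ell^{\circ N}(2\beta(r,T))<1/k$, then all solutions along $W=W_\sigma(T)$ with $\norm{x(0)}\leq r$ and $\norm{v}_\infty\leq k$ satisfy
\begin{equation}
\label{e:test}
\begin{aligned}
\norm{x(t)}&<\eta\bigl(\max\{\norm{x(0)},\norm{v}_\infty\}\bigr)+1/k\quad\text{for }0\leq t\leq\abs{W},\\
\norm{x(\abs{W})}&<\eta(\norm{v}_\infty)+1/k .
\end{aligned}
\end{equation}
Here $v$ is the finite input sequence along $W$. These are strict inequalities between computable functions on a product of closed balls, so their validity can be confirmed in finite time. By testing all closed walks of positive length at $\sigma(0)$ in parallel, we find one that satisfies \eqref{e:test}. The search uses $\sigma$ only through the vertex $\sigma(0)$.

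Suppose that $W_1,\ldots,W_{k-1}$ have been chosen. Compute an integer $r_k$ that bounds the norm of the state at the end of $W_1\cdots W_{k-1}$ for all $\norm{x(0)}\leq k$ and $\norm{v}_\infty\leq k$. Let $W_k$ be the walk found for the pair $(r_k,k)$.

Consider a solution along the concatenation with $\norm{x(0)}\leq r$ and $\norm{v}_\infty\leq R$, and let $k\geq\max\{r,R,1/R\}$. By \eqref{e:test}, the state at the end of $W_k$ has norm at most $\eta(R)+R$. Throughout $W_{k+1}$ it therefore has norm at most $\Gamma(R):=\eta(\eta(R)+R)+R$. Since $\Gamma(R)\to0$ as $R\to0$, Lemma \ref{l:iss} shows that the concatenation is stabilizing.\qed

\end{document}
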